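# Gaussian process moment estimation with an estimated covariance: efficiency, bias and escort limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gaussian process approach to moment estimation of Florens and Simoni uses a Gaussian likelihood whose covariance must be estimated. The empirical covariance has finite rank, so a ridge $\tau$ is needed. We ask which distribution the posterior learns when $\tau=cn^{-\gamma}$. We consider a positive continuous density $f_*$, smooth identifying moment conditions, and a trigonometric prior with eigenvalues of order $j^{-a}$, $a>1$. The data enter through the empirical distribution function on $[0,1]$ (put $p=2$), or through the empirical characteristic function on the $m$-torus with Sobolev weights of integer order $s>m/2$ (put $p=2s/m$).

For $1+p<\gamma<p+a$, the posterior solves the moment problem for the escort density $f_*^p/\int f_*^p$ instead of $f_*$. At $\gamma=1+p$ it does so for another nonlinear transform of $f_*$. For $3/2\le\gamma<1+p$ and sufficiently smooth $f_*$, it is asymptotically normal with the efficient variance and an explicit bias. This bias is negligible when $\gamma<\max\{1+p/2,\ 5(p+a)/(2+4a)\}$, and the threshold is sharp. For $\gamma>p+a$ the posterior is consistent again, but its variance is $o(1/n)$. The case $\gamma=p+a$ is not treated.

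**Key words:** Moment conditions, Gaussian processes, regularization, escort distribution, homogenization.

**JEL code:** C11, C13, C14

## 1 Introduction

A model defined by moment restrictions has no likelihood, and a Bayesian analysis has to supply one. Let $x_1,\dots,x_n$ be i.i.d. with density $f_*$, and let $\theta$ be linked to the density $f$ by
$$\int h(\theta,x)f(x)\,dx=0 .$$
Florens and Simoni (2012b), hereafter FS, give $f$ a Gaussian prior that satisfies this restriction. They summarize the sample by a function $\hat r=n^{-1}\sum_ik(\cdot,x_i)$, such as the empirical distribution function, and treat $\hat r$ as Gaussian with mean $Kf=\int k(\cdot,x)f(x)dx$ and covariance $\Sigma/n$.

The operator $\Sigma$ is unknown. FS replace it by the empirical covariance $\hat\Sigma$ and regard this step as asymptotically harmless. A later version of their paper develops the theory for known $\Sigma$ and points out that the posterior is then free of the choice of $k$ (Florens and Simoni, 2016). But $\hat\Sigma$ has finite rank, so it can only be used after regularization. The regularized posterior in Remark 2.6 of FS adds a ridge $\tau\to0$, for which no range is given.

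We ask what this feasible posterior converges to. Since the ridge is not part of the statistical model, one might expect a smaller ridge to be safer. In fact, over a whole range of rates, the posterior learns a power of the true density, and the exponent is determined by the researcher's choice of $K$. With the empirical distribution function it learns $f_*^2/\int f_*^2$. Normalized powers of a density are known as escort distributions (Beck and Schlögl, 1993).

Table 1 summarizes the results for the two designs of Section 2, under assumptions A-1 to A-4. The exponent $p>1$ describes $K$, the prior eigenvalues are of order $j^{-a}$, and
$$\gamma_1=\max\Big\{1+\frac p2,\ \frac{5(p+a)}{2+4a}\Big\}\in\Big(\frac32,\,1+p\Big).$$

*Table 1: Posterior distribution of $\theta$ when $\tau=cn^{-\gamma}$*

| Range | Density learned | Posterior variance | Centre |
|---|---|---|---|
| $3/2\le\gamma<\gamma_1$ | $f_*$ | efficient | efficient |
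| $\gamma_1\le\gamma<1+p$ | $f_*$ | efficient | explicit bias |
| $\gamma=1+p$ | $\propto\Phi_c(f_*)$, see (3.8) | $\asymp n^{-1}$ | pseudo-true value |
| $1+p<\gamma<p+a$ | $\propto f_*^{\,p}$ | $\asymp n^{p-\gamma}$ | pseudo-true value |
| $\gamma>p+a$ | $f_*$ | $o(n^{-1})$ | consistent |

It is well known that estimating the weight matrix biases GMM; see Altonji and Segal (1996) and Newey and Smith (2004). For a continuum of moments, Carrasco and Florens (2000) give sufficient conditions on the regularization parameter, and Carrasco and Kotchoni (2017) select it from a higher-order expansion. That literature concerns the range in which the estimator is consistent. The bias in the second row of Table 1 has the same origin. It involves a leverage function, whose first-order behaviour in the absence of a prior was found by Pauwels, Bach and Vert (2018). Here the first-order term can cancel, and the next term produces the second expression in $\gamma_1$.

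To our knowledge the limits in the last three rows have no counterpart in this literature. The closest mathematical result is due to Krieg and Sonnleitner (2020), who determine, up to constant factors, the error of optimal Sobolev quadrature on random nodes. Identifying the posterior limit requires the exact asymptotic constant and its dependence on the sampling density. We obtain both in Corollary 3.1; Cohort (2004) has a limit of this type for random quantization. Our proof uses the subadditive method of stochastic homogenization (Dal Maso and Modica, 1986). The observations act as small obstacles, and $\Phi_c$ is an analogue of the "strange term" of Cioranescu and Murat (1997).

Section 2 reduces the posterior to one variational problem. Section 3 solves that problem in each range of $\gamma$. Section 4 gives examples and a rule for choosing $\tau$.

## 2 The Semiparametric Model

We write $P$ and $P_n$ for expectation under $f_*$ and under the empirical measure. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$, and "wpa1" means with probability approaching one. The sample space $S$ and the statistic $\hat r\in\mathcal F=L^2(\rho)$ follow one of two designs.

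**(C)** $S=[0,1]$, $k(t,x)=1\{x\le t\}$, and $\rho$ is Lebesgue measure on $[0,1]$. We put $m=s=1$, $t_j=\pi j$ and $e_j(x)=\sqrt2\cos(t_jx)$.

**(F)** $S=\mathbb R^m/\mathbb Z^m$ and $s>m/2$ is an integer. The functions $e_j$, $j\ge1$, are the nonconstant elements $\sqrt2\cos(t_j\cdot x)$, $\sqrt2\sin(t_j\cdot x)$ of the Fourier basis, ordered by $|t_j|$. We take $k(j,x)=e_j(x)$ and $\rho\{j\}=|t_j|^{-2s}$. This is the empirical characteristic function in real form.

In both designs put $e_0=1$, $u_j=\langle u,e_j\rangle$, $p=2s/m$ and $\nu_j=|t_j|^{2s}$, so that $\nu_j\sim\bar\nu j^p$ for a constant $\bar\nu$. On the Sobolev space $H^s$ let
$$|u|_s^2=\langle u,u\rangle_s=\int_S|\nabla^su|^2=\sum_{j\ge1}\nu_ju_j^2 .$$
Modulo constants, $K^*$ maps $\mathcal F$ onto $H^s$, and $|K^*\varphi|_s=\|\varphi\|$.

**A-1.** The density $f_*$ is continuous and strictly positive on $S$.

**A-2.** The set $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior, and the prior $\mu_\theta$ has a continuous positive density. The map $\theta\mapsto h_\theta=h(\theta,\cdot)$ is twice continuously differentiable into $C^s(S)^r$. For each $\theta$, the function $1$ and the components of $h_\theta$ are linearly independent.

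**A-3.** The equation $Ph_\theta=0$ has a unique solution $\theta_*$, which is interior, and $\Gamma=\partial_\theta Ph_\theta|_{\theta_*}$ has rank $d$.

Let $V=Ph_{\theta_*}h_{\theta_*}'$. The efficiency bound is $W=(\Gamma'V^{-1}\Gamma)^{-1}$, and the efficient influence function is $\psi=-W\Gamma'V^{-1}h_{\theta_*}$.

### 2.1 Prior distribution

Fix $a>1$ and $\sigma_0>0$. Let $\mu_f=\mathcal N(1,\Omega_0)$, where $\Omega_01=0$ and
$$\Omega_0e_j=\lambda_je_j,\qquad\lambda_j=\sigma_0|t_j|^{-am}\asymp j^{-a},\qquad j\ge1 .$$
The prior $\mu_f^\theta$ of $f$ given $\theta$ is $\mu_f$ conditioned on $\int h_\theta f=0$. It is Gaussian and its covariance annihilates $1$ and $h_\theta$. Its trajectories integrate to one and satisfy the moment restrictions, as in FS. We impose nonnegativity neither on the trajectories nor on their mean.

### 2.2 The sampling model

The empirical covariance is defined by $\langle\varphi,\hat\Sigma\varphi\rangle=\operatorname{Var}_{P_n}(K^*\varphi)$. If $\int f=1$ and $\hat r-Kf$ belonged to its range, then $f\,dx$ would be a combination of point masses. So the observed $\hat r$ lies outside the support of $\mathcal N(Kf,\hat\Sigma/n)$ for every such $f\in L^2$. With a ridge $\tau>0$ and $\eta=n\tau$, the likelihood becomes
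$$\mathcal L_n(f)=e^{-nQ_n(f)/2},\qquad Q_n(f)=\big\langle\hat r-Kf,\,(\hat\Sigma+\eta I)^{-1}(\hat r-Kf)\big\rangle. \tag{2.1}$$

### 2.3 Posterior distribution

The object of interest is
$$\mu_\theta^{\hat r}(d\theta)\ \propto\ \mu_\theta(d\theta)\int\mathcal L_n(f)\,\mu_f^\theta(df).$$
We study it through the posterior obtained from the unrestricted prior $\mu_f$. Put $C_n=\tau I+\hat\Sigma/n+K\Omega_0K^*$. Completing the square shows that this posterior is
$$\mathcal N\big(1+\Omega_0K^*C_n^{-1}(\hat r-K1),\ \ \Omega_0-\Omega_0K^*C_n^{-1}K\Omega_0\big). \tag{2.2}$$
This is the regularized posterior of Florens and Simoni (2012a) and of Remark 2.6 in FS, with $\hat\Sigma$ plugged in. (We read the term $n^{-1}I$ in display (2.15) of FS as $\Sigma/n$, in accordance with their (2.8).)

For $g\in H^s$ define the quadratic form
$$\mathcal V_n(g)=\min\Big\{P_nu^2+\eta|u|_s^2+n\sum_{j\ge1}\lambda_j(g_j-u_j)^2:\ u\in H^s,\ \int u=\int g\Big\}, \tag{2.3}$$
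and let $\mathcal V_n(g,\tilde g)$ be the associated bilinear form.

**Lemma 2.1.** *Under (2.2), the functional $\int gf$ has mean $\mathcal V_n(g,1)/\mathcal V_n(1)$ and variance $n^{-1}\{\mathcal V_n(g)-\mathcal V_n(g,1)^2/\mathcal V_n(1)\}$.*

*Proof.* The variance equals
$$\min_{\varphi\in\mathcal F}\Big\{\tau\|\varphi\|^2+n^{-1}\operatorname{Var}_{P_n}(K^*\varphi)+\|\Omega_0^{1/2}(g-K^*\varphi)\|^2\Big\},$$
with minimizer $\varphi=C_n^{-1}K\Omega_0g$. Let $u$ be $K^*\varphi$ plus the constant that makes $\int u=\int g$. The posterior mean is $\int g+\langle\varphi,\hat r-K1\rangle=P_nu$.

Now $\operatorname{Var}_{P_n}u=\min_bP_n(u-b)^2$, and $u-b$ is admissible in (2.3) for $g-b$. Hence $n$ times the variance is $\min_b\mathcal V_n(g-b)$, and the minimizing $b$ is the posterior mean. □

The posterior therefore uses $\mathcal V_n(g)$ as if it were the second moment of $g$. Let $w$ be a positive continuous density and $\kappa_n>0$ a bounded sequence. We say that the posterior *learns $w$ at scale $\kappa_n$* if

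- (i) $\mathcal V_n(g)/\kappa_n\to\int g^2w$ in probability for every $g\in C^s$;
- (ii) for some constant $C$, wpa1, $\mathcal V_n(g)\le C\kappa_n\|g\|_{C^s}^2$ for all $g\in C^s$.

The next lemma gives the statistical meaning of this property. Let $H_w(\theta)$ and $V_w(\theta)$ be the mean and variance of $h_\theta$ under $w$. Then $M_w=H_w'V_w^{-1}H_w$ is the population continuous-updating GMM criterion for data with density $w$.

**Lemma 2.2.** *Assume A-2, and suppose that the posterior learns $w$ at scale $\kappa_n$. Then the posterior mass of every neighbourhood of $\arg\min M_w$ tends to one in probability. If the minimizer is unique and interior, with positive definite Hessian $2I_w$, then*
$$\big\|\mu_\theta^{\hat r}-\mathcal N(\theta_n,\ \kappa_nI_w^{-1}/n)\big\|_{TV}\to0$$
*in probability, for a sequence $\theta_n$ that converges in probability to the minimizer.*

*Proof.* Let $H_n(\theta)$ and $\kappa_nV_n(\theta)/n$ be the mean and variance of $Y_\theta=\int h_\theta f$ under (2.2). By Bayes' formula, $\int\mathcal L_nd\mu_f^\theta/\int\mathcal L_nd\mu_f$ is the ratio of the posterior and prior densities of $Y_\theta$ at zero (Dickey, 1971). The prior density at zero is continuous and positive in $\theta$. Thus $\mu_\theta^{\hat r}$ has density proportional to
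$$\pi(\theta)\,\det V_n(\theta)^{-1/2}\exp\{-nM_n(\theta)/(2\kappa_n)\},\qquad M_n=H_n'V_n^{-1}H_n,$$
for a fixed continuous positive function $\pi$.

By (ii) and polarization, the convergence in (i) holds for the bilinear forms, uniformly on compact subsets of $C^s$. Apply this to $1$, $h_\theta$ and the first two derivatives of $h_\theta$ in $\theta$. Lemma 2.1 then gives $(H_n,V_n,M_n)\to(H_w,V_w,M_w)$ in $C^2(\Theta)$, in probability. Since $n/\kappa_n\to\infty$, the first assertion follows.

For the second, let $\theta_n$ minimize $M_n$. Expand $M_n$ to second order in the variable $\sqrt{n/\kappa_n}(\theta-\theta_n)$, on a fixed neighbourhood where the Hessian is bounded below wpa1. Dominated convergence gives $L^1$ convergence of the rescaled density. □

Under A-3, the choice $w=f_*$ gives the minimizer $\theta_*$ and $I_w^{-1}=W$.

## 3 Asymptotic Analysis

Unless stated otherwise, $\tau=cn^{-\gamma}$ with $c>0$. Put
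$$\omega_j=\eta\nu_j+n\lambda_j,\qquad J=\tau^{-1/(p+a)},\qquad\omega_*=nJ^{-a},$$
so that
$$\omega_j\asymp\omega_*\{(j/J)^p+(j/J)^{-a}\}. \tag{3.1}$$
Let $\mathcal H$ be the space of functions in $H^s$ that integrate to zero. Define $\mathcal Ae_j=\omega_je_j$, and write $\mathcal A(v,\tilde v)=\sum_{j\ge1}\omega_jv_j\tilde v_j$ and $\mathcal A(v)=\mathcal A(v,v)$.

### 3.1 Asymptotic normality and bias

This subsection needs some smoothness of $f_*$.

**A-4.** For $g=1$ and for each component $g$ of $h_{\theta_*}$, we have $\sum_{j\ge1}\lambda_j^{-1/2}\langle gf_*,e_j\rangle^2<\infty$.

Define
$$b_n=-\frac1n\sum_{j\ge1}\int\frac{\psi f_*}{f_*+\omega_j},\qquad\beta=\min\Big\{\frac{\gamma-1}{p},\ \frac{\gamma(1+2a)}{p+a}-2\Big\}.$$
Note that $\beta<1/2$ if and only if $\gamma<\gamma_1$.

**Theorem 3.1.** *Assume A-1 to A-4 and $3/2\le\gamma<1+p$. Then $\|\mu_\theta^{\hat r}-\mathcal N(\theta_n,W/n)\|_{TV}\to0$ in probability, where*
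$$\theta_n=\theta_*+P_n\psi+b_n+o_P(n^{-1/2}+n^{\beta-1}),\qquad b_n=O(n^{\beta-1}).$$
*In particular, the efficient Bernstein–von Mises theorem holds for $3/2\le\gamma<\gamma_1$.*

*Proof.* Let $D_l=\sum_{j\ge1}(1+\omega_j)^{-l}$, $\varepsilon_n=(1+\omega_*)^{-1}$ and $N_n=\max\{J,\eta^{-1/p}\}$. Considering the cases $\omega_*\ge1$ and $\omega_*<1$ in (3.1) gives
$$\max_j(1+\omega_j)^{-1}\asymp\varepsilon_n,\qquad D_1\asymp\varepsilon_nN_n,\qquad D_2\asymp\varepsilon_n^2N_n\asymp n^\beta .$$
Since $\gamma<1+p$, the ratio $N_n/n$ tends to zero polynomially fast.

*Step 1: a formula for $\mathcal V_n$.* Equip $\mathcal H$ with the inner product $[v,\tilde v]=P(v\tilde v)+\mathcal A(v,\tilde v)$ and its norm $\|\cdot\|_*$. Let $G(x,y)=G_x(y)$ be the reproducing kernel, and let $G_0=\sum_{j\ge1}(1+\omega_j)^{-1}e_j\otimes e_j$. By A-1, $\|v\|_*^2\asymp\sum_j(1+\omega_j)v_j^2$. Therefore $G\le CG_0$ as operators on $L^2$, $\operatorname{tr}G^2\le CD_2$, and $G(x,x)\le CD_1$.

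Define an operator $R$ on $\mathcal H$ by $[v,R\tilde v]=(P_n-P)(v\tilde v)$. We use the following Bernstein inequality (Minsker, 2017; Tropp, 2015, Chapter 7). If the $X_i$ are independent, centred, self-adjoint Hilbert–Schmidt operators with $\|X_i\|\le b$ and $\sum_i\mathbf EX_i^2\le\Lambda$, then
$$\Big\|\sum_iX_i\Big\|=O_P\big(\sqrt{\|\Lambda\|l}+bl\big),\qquad l=\log(2\operatorname{tr}\Lambda/\|\Lambda\|).$$
Here $X_i=(G_{x_i}\otimes G_{x_i}-B)/n$, where $B=\mathbf E(G_{x_1}\otimes G_{x_1})$ has norm of order $\varepsilon_n$ and trace $O(D_1)$. We may take $b=CD_1/n$ and $\Lambda=CD_1B/n$. This gives
$$\|R\|=O_P\big(\varepsilon_n\sqrt{N_n\log n/n}\big)=o_P(\varepsilon_n).$$

Let $z_g,y_g\in\mathcal H$ represent the functionals $v\mapsto(P_n-P)(gv)$ and $v\mapsto P(gv)+\eta\langle g,v\rangle_s$. Substituting $u=g-v$ in (2.3) gives
$$\mathcal V_n(g,\tilde g)=P_n(g\tilde g)+\eta\langle g,\tilde g\rangle_s-\big[z_g+y_g,\ (I+R)^{-1}(z_{\tilde g}+y_{\tilde g})\big]. \tag{3.2}$$
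We have $\mathbf E\|z_g\|_*^2\le CD_1/n$ and
$$\|y_g\|_*^2\le C\sum_j\frac{\langle gf_*,e_j\rangle^2}{1+n\lambda_j}+C\eta\sum_j\nu_jg_j^2\,\frac{\eta\nu_j}{\omega_j}. \tag{3.3}$$
By dominated convergence, (3.3) is $o(1)$ for every $g\in C^s$. For the functions in A-4 it is $o(n^{-1/2})$, because $\sqrt n/(1+n\lambda_j)\le\lambda_j^{-1/2}$ and $\eta=O(n^{-1/2})$.

Hence $\mathcal V_n(g)\to Pg^2$ in probability. Also $\mathcal V_n(g)\le P_ng^2+\eta|g|_s^2$. So the posterior learns $f_*$ at scale $1$. Lemma 2.2 applies, and the first-order condition for $\theta_n$ gives
$$\theta_n-\theta_*=-\big(W\Gamma'V^{-1}+o_P(1)\big)\,\mathcal V_n(h_{\theta_*},1). \tag{3.4}$$

*Step 2: reduction to a trace.* In (3.2), let $g$ be a component of $h_{\theta_*}$ and let $\tilde g=1$. Replacing $(I+R)^{-1}$ by $I$ costs $o_P(\varepsilon_n)(D_1/n+n^{-1/2})$, which is $o_P(D_2/n+n^{-1/2})$. The term $[y_g,y_1]$ is $o(n^{-1/2})$. The term $[z_g,y_1]=(P_n-P)(gy_1)$ is centred with variance $o(1/n)$, and so is $[y_g,z_1]$.

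The remaining term $[z_g,z_1]$ is a double sum over the sample, with mean $n^{-1}\int gf_*\,G(x,x)dx+O(1/n)$. Its diagonal part has variance $O(D_1^2/n^3)$. Its off-diagonal part is a degenerate U-statistic with variance $O(\operatorname{tr}G^2/n^2)$. Both variances are $o(1/n)$. Identifying functions with multiplication operators, we obtain
$$\mathcal V_n(g,1)=P_ng-n^{-1}\operatorname{tr}(gf_*G)+o_P(D_2/n+n^{-1/2}). \tag{3.5}$$

*Step 3: evaluation of the trace.* We show that, for continuous $\phi$,
$$\operatorname{tr}(\phi G)=\sum_j\int\frac{\phi}{f_*+\omega_j}+o(D_2)+O(1+\sqrt{D_2}). \tag{3.6}$$
Put $\chi=1-f_*$. The resolvent identity reads $G=G_0+G\chi G_0$, and it implies $\|Ge_j\|\le C/(1+\omega_j)$. Since $e_j^2-1=\pm\cos(2t_j\cdot x)$, the Bessel and Cauchy–Schwarz inequalities give $\operatorname{tr}(\phi G_0)=D_1\int\phi+O(\sqrt{D_2})$. It remains to prove
$$\operatorname{tr}(\phi G\chi G_0)=\sum_j\frac{\langle G(\phi e_j),\chi e_j\rangle}{1+\omega_j}=\sum_j\int\frac{\phi\chi}{(1+\omega_j)(f_*+\omega_j)}+o(D_2)+O(1).$$
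The trace and the last sum are both bounded by $C\|\phi\|_\infty D_2$. We may therefore assume that $\phi$ is a polynomial, meaning a finite combination of the $e_l$.

Multiplication by a polynomial of bounded degree shifts frequencies by a bounded amount. Such a shift changes $\omega_j$ by a factor $1+O(|t_j|^{-1})$, uniformly in $n$. In particular, $\|G(\phi e_j)\|\le C/(1+\omega_j)$ for large $j$.

Fix $\epsilon>0$. The family $\{(1+\omega)\chi/(f_*+\omega):\omega\ge0\}$ is relatively compact in $C(S)$. So there are polynomials $q_j$, of degree bounded uniformly in $j$ and $n$, with $\|(f_*+\omega_j)q_j-\chi\|_\infty\le\epsilon$. For all $j\ge j_0(\epsilon)$,
$$q_je_j\in\mathcal H,\qquad\|(f_*+\mathcal A)(q_je_j)-\chi e_j\|\le2\epsilon,\qquad\int\phi q_je_j^2=\int\phi q_j .$$
Because $G(f_*+\mathcal A)(q_je_j)=q_je_j$, it follows that
$$\langle G(\phi e_j),\chi e_j\rangle=\int\frac{\phi\chi}{f_*+\omega_j}+O\Big(\frac{\epsilon}{1+\omega_j}\Big).$$
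The terms with $j<j_0$ contribute $O(1)$, so (3.6) holds.

Finally, $\int gf_*=0$ implies
$$-\sum_j\int\frac{gf_*}{f_*+\omega_j}=\sum_j\int\frac{gf_*(f_*-1)}{(1+\omega_j)(f_*+\omega_j)}=O(D_2). \tag{3.7}$$
Combining (3.4)–(3.7) proves the theorem. □

**Remark 3.1.** The form of the bias changes at $\gamma=1+p/a$. Below this value $\omega_*\to\infty$, and (3.7) gives $b_n=n^{-1}D_2\{\int\psi f_*^2+o(1)\}$. Above it, a Riemann sum gives
$$b_n=-\frac{\pi/p}{\sin(\pi/p)}\ \frac{\int\psi f_*^{1/p}+o(1)}{n(\bar\nu n\tau)^{1/p}} .$$
In design (C) the leading term of this expression is $-\frac12(n^3\tau)^{-1/2}\int\psi\sqrt{f_*}$.

**Remark 3.2.** The bias is caused by the estimation of $\Sigma$. With the true $\Sigma$, replace $P_n$ by $P$ in (2.3) and (3.2), so that $R$ and $z_g$ vanish. The proof of Lemma 2.1 shows that the posterior mean of $\int gf$ is then $P_nu$, where $u=g-y_{g-b}$ and $b=Pu=\mathcal V_n(g,1)/\mathcal V_n(1)$. For $g$ as in A-4, (3.3) shows that this mean is $P_ng+o_P(n^{-1/2})$ and that the variance is $(\operatorname{Var}_Pg+o(1))/n$. This holds for every $\gamma\ge3/2$.

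### 3.2 Posterior inconsistency: the escort limit

When $\gamma\ge1+p$, the function $u$ in (2.3) can vary between neighbouring observations. We first study the local problem that it solves there.

Let $Y\subset\mathbb R^m$ be locally finite and let $Q$ be a cube. For $\alpha\ge0$ put
$$F(u;Q)=\int_Q|\nabla^su|^2+\frac1\alpha\sum_{y\in Y\cap Q}u(y)^2 .$$
For $\alpha=0$ the last term stands for the constraint that $u$ vanish on $Y\cap Q$. Define
$$Z^N(Q)=\sup_{u\in H^s(Q)}\Big\{2\int_Qu-F(u;Q)\Big\},$$
and define $Z^D(Q)$ in the same way over $H_0^s(Q)$. Each is also the supremum of $(\int u)^2/F(u;Q)$ over the corresponding space.

Both quantities decrease when points are added, and $Z^D\le Z^N$. Under subdivision of $Q$, $Z^D$ is superadditive and $Z^N$ is subadditive. For a cube $Q_L$ of side $L$, Poincaré's inequality gives $0<Z^D(Q_L)\le CL^{m+2s}$.

Let $\zeta_L(\alpha)=L^{-m}\mathbf EZ^D(Q_L)$ when $Y$ is a Poisson process of intensity one. Call $Q_L$ *good* if each of its subcubes of side $(\log L)^2$ meets $Y$, and write $\ell=C(\log L)^{4s}$.

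**Lemma 3.1.** *The following statements hold uniformly for $\alpha$ in a bounded set.*

*(a) If $L$ is large and $Q_L$ is good, then $\|u\|^2_{H^s(Q_L)}\le\ell F(u;Q_L)$ for all $u$, and $Z^N(Q_L)\le Z^D(Q_L)+L^{m-1/5}$.*

*(b) As $L\to\infty$, $\zeta_L(\alpha)\to\zeta(\alpha):=\sup_L\zeta_L(\alpha)$. The function $\zeta$ is finite, continuous, concave and nondecreasing on $[0,\infty)$, and $\zeta(0)>0$.*

*Proof.* (a) We begin with a standard sampling inequality (compare Narcowich, Ward and Wendland, 2005). Divide the unit cube into $k_0^m$ equal cubes and choose a point $y_l$ in each. The Bramble–Hilbert lemma gives an algebraic polynomial $q$ of degree less than $s$ with $\|u-q\|_{H^s}+\|u-q\|_\infty\le C\|\nabla^su\|$. For large $k_0$, equivalence of norms on such polynomials gives $\|q\|_\infty\le2\max_l|q(y_l)|$. Therefore
$$\|u\|_{H^s}^2\le C\Big\{\|\nabla^su\|^2+\sum_lu(y_l)^2\Big\}.$$
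Tile $Q_L$ by cubes of side between $k_0(\log L)^2$ and $2k_0(\log L)^2$, rescale this inequality and sum. This proves the first assertion, which implies $Z^N\le\ell L^m$.

Next take $\chi\in C_c^\infty(Q_L)$ with $0\le\chi\le1$, equal to one at distance more than $\sqrt L$ from the boundary, and with derivatives of orders $1,\dots,s$ bounded by $CL^{-1/2}$. Then
$$F(\chi u)^{1/2}\le\big(1+C\sqrt{\ell/L}\big)F(u)^{1/2},\qquad\Big|\int(1-\chi)u\Big|\le CL^{m/2-1/4}\sqrt{\ell F(u)} .$$
Thus $\sqrt{Z^N}\le\sqrt{Z^D}+C\ell L^{m/2-1/4}$. It follows that $Z^N-Z^D\le C\ell^{3/2}L^{m-1/4}\le L^{m-1/5}$.

(b) Superadditivity gives $\liminf_{L'\to\infty}\zeta_{L'}\ge\zeta_L$, so the limit exists and equals the supremum. A cube fails to be good with probability at most $CL^m\exp\{-(\log L)^2/C\}$. Split $Q_{2L}$ into $2^m$ cubes. Use subadditivity and (a) when all of them are good, and the deterministic bound on $Z^D(Q_{2L})$ otherwise. For large $L$ this gives $\zeta_{2L}\le\zeta_L+2L^{-1/5}$. Iterating, we find $0\le\zeta-\zeta_L\le CL^{-1/5}$.

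By quadratic duality,
$$Z^D(Q)=\min_{(w_y)}\Big\{\alpha\sum_yw_y^2+\Big\|1-\sum_yw_y\delta_y\Big\|_{-s}^2\Big\},$$
where $\|\cdot\|_{-s}$ is the norm dual to $\|\nabla^s\cdot\|$ on $H_0^s(Q)$. This expression is concave, nondecreasing and upper semicontinuous in $\alpha\ge0$, hence continuous. These properties pass to $\zeta_L$ by bounded convergence and to $\zeta$ by locally uniform convergence. Finally, $\zeta(0)\ge\zeta_L(0)>0$. □

If $Y$ has intensity $y$, a dilation shows that $L^{-m}\mathbf EZ^D(Q_L)=y^{-p}\zeta_{y^{1/m}L}(\alpha y^{p-1})$. Its limit is the reciprocal of
$$\Phi_\alpha(y)=\frac{y^p}{\zeta(\alpha y^{p-1})}. \tag{3.8}$$

We now return to the sample. Let $\alpha_n\ge0$ be any sequence with a finite limit $\alpha$, and put
$$F_n(u;B)=\frac1{n\alpha_n}\sum_{x_i\in B}u(x_i)^2+n^{-p}\int_B|\nabla^su|^2,\qquad F_n(u)=F_n(u;S).$$
Partition $S$ into cubes $B$ of side $\delta=Ln^{-1/m}$, where $L\asymp n^{\xi}$ for a fixed $\xi\in(0,1/(2m))$. Let $Z_B^D$ and $Z_B^N$ be the suprema of $|B|^{-1}\{2\int_Bu-F_n(u;B)\}$ over $H_0^s(B)$ and $H^s(B)$. After dilation by $n^{1/m}$, they equal $L^{-m}Z^D$ and $L^{-m}Z^N$ for the dilated sample, with parameter $\alpha_n$. Write $\Phi=\Phi_\alpha(f_*)$, and let $\Phi_B$ be its value at the centre $x_B$ of $B$.

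**Lemma 3.2.** *Under A-1:*

*(a) wpa1, $\int_Bu^2\le\ell F_n(u;B)$ for all $B$ and $u$;*

*(b) $\min_B(Z_B^D-1/\Phi_B)\ge-o_P(1)$;*

*(c) uniformly for $\phi$ in a bounded subset of $C^1(S)$,*
$$\sup_{u\in H^s}\Big\{2\int\phi u-F_n(u)\Big\}\to\int\frac{\phi^2}{\Phi}\qquad\text{in probability.}$$

*Proof.* Fix a small $\epsilon>0$. Take Poisson sample sizes with means $(1\pm\epsilon)n$, and then add or delete points independently. This produces Poisson processes $Y^\pm$ with constant intensities $(1\pm2\epsilon)nf_*(x_B)$ on each $B$, such that $Y^-\subset\{x_1,\dots,x_n\}\subset Y^+$ wpa1. By a union bound, all dilated blocks are good wpa1. Lemma 3.1(a) gives (a), and also $Z_B^N\le Z_B^D+L^{-1/5}$.

Below, $\epsilon'$ denotes a constant that tends to zero with $\epsilon$. Pack each dilated block with cubes of a large fixed side. For $Y^+$, the values of $Z^D$ on these cubes are bounded and i.i.d. Superadditivity, Lemma 3.1(b), Hoeffding's inequality and a union bound show that, wpa1,
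$$1/\Phi_B-\epsilon'\le Z_B^D(Y^+)\le Z_B^D\le Z_B^D(Y^-)\qquad\text{for all }B.$$
This proves (b).

Lemma 3.1(b) also gives $\mathbf EZ_B^D(Y^-)\le1/\Phi_B+\epsilon'$. So the expectation of $\sum_B|B||Z_B^D-1/\Phi_B|$, restricted to the event just displayed, is at most $3\epsilon'+o(1)$. This sum therefore tends to zero in probability, and so does the same sum with $Z_B^N$.

The supremum in (c) is the squared norm of $\phi$ in the dual of $(H^s,F_n)$. Let $\bar\phi$ be the function of block averages $\bar\phi_B$. By (a), $\phi-\bar\phi$ has dual norm at most $C\delta\sqrt\ell\to0$. The squared dual norm of $\bar\phi$ lies between $\sum_B|B|\bar\phi_B^2Z_B^D$ and $\sum_B|B|\bar\phi_B^2Z_B^N$. Both sums converge to $\int\phi^2/\Phi$, uniformly in $\phi$. □

**Theorem 3.2.** *Assume A-1, A-2 and $1+p\le\gamma<p+a$. Let $\alpha_n=\tau n^{1+p}$ and $\alpha=\lim\alpha_n$. Then the posterior learns*
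$$w=\frac{\Phi_c(f_*)}{\int\Phi_c(f_*)}\quad\text{if }\gamma=1+p,\qquad\qquad w=\frac{f_*^{\,p}}{\int f_*^{\,p}}\quad\text{if }\gamma>1+p,$$
*at scale $\kappa_n=\alpha_n\int\Phi_\alpha(f_*)$. Thus $\mu_\theta^{\hat r}$ concentrates on $\arg\min M_w$, as described in Lemma 2.2. In both cases $w\ne f_*$ unless $f_*$ is uniform.*

*Proof.* The objective in (2.3), divided by $\alpha_n$, is
$$F_n(u)+\frac n{\alpha_n}\sum_j\lambda_j(g_j-u_j)^2. \tag{3.9}$$
Choose $\xi$ so small that $2am\xi<p+a-\gamma$.

*Upper bound.* Let $U_B\in H_0^s(B)$ be the maximizer defining $Z_B^D$, normalized to have average one on $B$. Then $F_n(U_B;B)=|B|/Z_B^D$. For $q\in L^2$ put $Tq=\sum_B\bar q_BU_B\in H^s$. By Lemma 3.2(a) and (b), uniformly in $q$,
$$F_n(Tq)\le(1+o_P(1))\int q^2\Phi,\qquad\|Tq\|\le C\sqrt\ell\,\|q\|\quad\text{wpa1}.$$

Let $\Pi$ be the projection on the constants and the $e_j$ with $|t_j|\le1/(\delta L)$. For $\phi$ in its range, $\|\phi-\bar\phi\|\le C\delta\|\nabla\phi\|\le C\|\phi\|/L$. The function $Tq-q$ has mean zero on each block, so
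$$|\langle Tq-q,\phi\rangle|=|\langle Tq-q,\phi-\bar\phi\rangle|\le C\sqrt\ell\,L^{-1}\|q\|\|\phi\| .$$
Hence $\|\Pi(T-I)\|=o_P(1)$. The equation $q+\Pi(T-I)q=g$ thus has a solution wpa1, with $\|q-g\|=o_P(1)\|g\|$.

The function $u=Tq$ satisfies $\Pi u=\Pi g$, so it is admissible. For this $u$, the second term of (3.9) is at most
$$C\frac n{\alpha_n}(\delta L)^{am}\ell\,\|g\|^2\le Cn^{\gamma-p-a}L^{2am}\ell\,\|g\|^2=o(1)\|g\|^2 .$$
Therefore $\mathcal V_n(g)/\alpha_n\le\int g^2\Phi+o_P(1)\|g\|^2$, uniformly in $g$. This also proves condition (ii).

*Lower bound.* Let $u$ be the minimizer. By the upper bound, (3.9) is $O_P(1)$. Since $n/\alpha_n\to\infty$, we have $u_j\to g_j$ in probability for every $j$. If $\phi$ is a finite combination of the $e_j$, Lemma 3.2(c) gives
$$F_n(u)\ge2\int\phi g-\int\phi^2/\Phi-o_P(1).$$
Letting $\phi\to g\Phi$ in $L^2$ proves condition (i).

Finally, $\zeta$ is concave with $\zeta(0)>0$, so $z\mapsto\zeta(\alpha z)/z$ is strictly decreasing. Hence $\Phi_\alpha(y)/y$ is strictly increasing, and $w/f_*$ can be constant only if $f_*$ is. □

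Lemma 3.2 also has consequences that involve no prior. Let
$$\operatorname{err}_n(f)=\inf_{w_1,\dots,w_n}\ \sup_{|u|_s\le1}\Big|\int uf-\sum_iw_iu(x_i)\Big|$$
be the error of the optimal quadrature rule that uses the observations as nodes.

**Corollary 3.1.** *Assume A-1, and let $\tau>0$ be any sequence with $\tau n^{1+p}\to0$. Uniformly over densities $f$ in a bounded subset of $C^1(S)$, both $\tau n^{1+p}Q_n(f)$ and $n^p\operatorname{err}_n(f)^2$ converge in probability to*
$$\zeta(0)\int f^2f_*^{-p}.$$

*Proof.* By (2.1),
$$Q_n(f)=\sup_u\Big\{2\int uf-2P_nu-\operatorname{Var}_{P_n}u-\eta|u|_s^2\Big\}.$$
Maximizing over an additive constant in $u$ shows that
$$\sup_u\Big\{2\int uf-P_nu^2-\eta|u|_s^2\Big\}=1+Q_n(f).$$
Thus $\alpha_n(1+Q_n(f))$ is the supremum in Lemma 3.2(c), with $\alpha_n=\tau n^{1+p}$.

By duality, $\operatorname{err}_n(f)$ is the supremum of $\int uf$ over functions that vanish on the sample and satisfy $|u|_s\le1$. So $n^p\operatorname{err}_n(f)^2$ is the supremum in Lemma 3.2(c) with $\alpha_n=0$. □

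**Remark 3.3.** In design (C) the constant is explicit. A gap of length $\Delta$ between two points contributes $\Delta^3/12$ to $Z^D$ when $\alpha=0$. A standard exponential variable has third moment $6$, so $\zeta(0)=1/2$. With the true covariance and no ridge, the criterion would be the chi-square divergence $\int f^2/f_*-1$. The empirical covariance replaces the weight $1/f_*$ by the cubed spacings per unit length, which are proportional to $1/f_*^2$. This is the origin of the escort density.

### 3.3 Posterior consistency with a very small ridge

For $\gamma>p+a$, the cheapest function in (2.3) follows $g$ except in a very small neighbourhood of each observation. Every observation then carries the same weight, and the true density reappears.

**Theorem 3.3.** *Assume A-1 to A-3 and $\gamma>p+a$. Let $D=\sum_{j\ge1}\omega_j^{-1}$. The posterior learns $f_*$ at scale*
$$\kappa_n=n/D\asymp n^{2-\gamma(1+a)/(p+a)}\to0 .$$
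*Hence $\|\mu_\theta^{\hat r}-\mathcal N(\theta_n,\kappa_nW/n)\|_{TV}\to0$ and $\theta_n\to\theta_*$, in probability.*

*Proof.* Now $n/J\to0$ polynomially fast. By (3.1), $D\asymp J/\omega_*$, and $\eta/\kappa_n\asymp J^{1-p}/n\to0$. If $u=g-z$ with $z\in\mathcal H$, the square root of the sum of the last two terms of (2.3) differs from $\mathcal A(z)^{1/2}$ by at most $\sqrt\eta\,|g|_s$. We may therefore replace (2.3) by
$$\min_{z\in\mathcal H}\{P_n(g-z)^2+\mathcal A(z)\}.$$
In this proof let $\delta=J^{-1/m}$ and $\|z\|_{\delta,U}^2=\sum_{l\le s}\delta^{2l}\int_U|\nabla^lz|^2$. By (3.1), $\omega_*\|z\|_{\delta,S}^2\le C\mathcal A(z)$ on $\mathcal H$.

*Step 1: an approximate interpolant.* Put
$$N(x,y)=D^{-1}\sum_{j\ge1}\omega_j^{-1}e_j(x)e_j(y),\qquad v=\sum_ig(x_i)N(\cdot,x_i).$$
Then $\mathcal A(v,z)=\kappa_nP_n(gz)$ for all $z\in\mathcal H$.

The operator $N$ has trace one and norm $O(1/J)$. Hence $\iint N^2=O(1/J)$. Since $e_j^2-1=\pm\cos(2t_j\cdot x)$, we also have $\int(N(x,x)-1)^2dx=O(1/J)$. Conditioning on $x_1$ gives
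$$\mathbf E(v-g)(x_1)^2\le C(1/J+n/J+n^2/J^2)\to0 .$$
Consequently
$$P_n(g-v)^2=o_P(1),\qquad\mathcal A(v)=\kappa_n(Pg^2+o_P(1)),\qquad\mathbf E\|v\|_{\delta,S}^2\le Cn/J. \tag{3.10}$$

*Step 2: local corrections.* Surround each observation by an open cube of side $2\delta$, and call the connected components of the union *clusters*. The probability that some cluster contains more than $M$ observations is $O(n(n/J)^M)$. Fix $M$ so that this tends to zero. Each cluster $U$ then lies in a cube $\tilde U$ of side $4M\delta$ centred at one of its observations. In design (C), these cubes avoid the endpoints wpa1.

For each cluster take $\chi\in C_c^\infty(U)$, equal to one near the observations in $U$, with $|\nabla^i\chi|\le C_i\delta^{-i}$. Fix an even integer $l\ge am/2$. Given $z_U\in H^s(\tilde U)$, let $Z_U$ be its $l$-fold primitive in the first coordinate, started from a face of $\tilde U$. Put
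$$z^\circ=\partial_1^l\sum_U\chi Z_U .$$
Then $z^\circ\in\mathcal H$, and $z^\circ=z_U$ at the observations in $U$. By scaling and disjointness of the supports,
$$\|z^\circ\|_{\delta,S}^2+\delta^{-2l}\Big\|\sum_U\chi Z_U\Big\|^2\le C\sum_U\|z_U\|_{\delta,\tilde U}^2 .$$
In $\mathcal A(z^\circ)$, bound the frequencies $|t_j|>1/\delta$ by the first term on the left. Bound the other frequencies by the second term, after integrating by parts $l$ times. This gives
$$\mathcal A(z^\circ)\le C\omega_*\sum_U\|z_U\|_{\delta,\tilde U}^2. \tag{3.11}$$
With $z_U=g$ for all $U$, the function $z^\circ$ interpolates $g$ and $\mathcal A(z^\circ)\le C\omega_*(n/J)\|g\|_{C^s}^2$. Since $\omega_*n/J\asymp\kappa_n$, condition (ii) holds.

*Step 3: upper bound.* On a cluster with a single observation $x_i$, let $z_U$ be the constant $(g-v)(x_i)$. On the other clusters let $z_U=g-v$. Then $v+z^\circ$ interpolates $g$. By (3.10), the singletons contribute $o_P(\kappa_n)$ to (3.11).

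The expected contribution of the other clusters is at most
$$C\omega_*n^2\,\mathbf E\Big[1\{|x_1-x_2|_\infty\le2\delta\}\,\|g-v\|^2_{\delta,\tilde U_1}\Big],$$
where $\tilde U_1$ is the cube centred at $x_1$, intersected with $S$. Given $x_1$, the indicator has probability $O(1/J)$. The function $g$ and the first two summands of $v$ have squared norm $O(1/J)$ on $\tilde U_1$, because $\mathcal A(N(\cdot,x))\le2/D$. The rest of $v$ is independent of $(x_1,x_2)$. By (3.10) for the other $n-2$ observations, and averaging over $x_1$, its expected squared norm on $\tilde U_1$ is $O(n/J^2)$.

The total is $O(\omega_*n^2/J^2)=o(\kappa_n)$. Hence $\mathcal V_n(g)\le\kappa_n(Pg^2+o_P(1))$.

*Step 4: lower bound.* Let $z$ be the minimizer. Then $P_n(g-z)^2=O_P(\kappa_n)$, so $P_n(gz)\to Pg^2$ in probability. By the Cauchy–Schwarz inequality,
$$\kappa_n^2\{P_n(gz)\}^2=\mathcal A(v,z)^2\le\mathcal A(v)\,\mathcal A(z).$$
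With (3.10), this gives $\mathcal A(z)\ge\kappa_n(Pg^2-o_P(1))$. Condition (i) follows, and Lemma 2.2 completes the proof. □

## 4 Implementation

### 4.1 Estimation of a mean

Let $h(\theta,x)=g(x)-\theta$ with $g\in C^s$ nonconstant, and let $\Theta$ be an interval containing the range of $g$. Suppose that $f_*$ is a strictly increasing affine function of $g$ and that A-1 and A-4 hold. An example that works in every design and for every $a$ is $g=e_1$, $f_*=1+e_1/2$.

Here $nb_n$ is the covariance under $P$ of $g$ and $-\sum_j(f_*+\omega_j)^{-1}$. The latter is an increasing function of $g$, with derivative of exact order $D_2$. So $b_n\asymp n^{\beta-1}$. In the range of Theorem 3.2, $w/f_*$ is a strictly increasing function of $g$, so $\int gw>\theta_*$.

It follows that the frequentist coverage of an equal-tailed credible interval

- tends to the nominal level for $3/2\le\gamma<\gamma_1$;
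- has upper limit strictly below the nominal level for $\gamma=\gamma_1$;
- tends to zero for $\gamma_1<\gamma<p+a$.

The threshold $\gamma_1$ is therefore sharp in every design and for every $a>1$.

For a numerical instance, take design (C) with $1<a<6$, $g(x)=x$ and $f_*(x)=x+1/2$. Assumption A-4 holds because the relevant cosine coefficients are $O(j^{-2})$. The posterior concentrates at the true mean $7/12$ for $3/2\le\gamma<3$. It concentrates at
$$\frac{\int xf_*^2}{\int f_*^2}=\frac{17}{26}$$
for $3<\gamma<2+a$, and at $7/12$ again for $\gamma>2+a$.

### 4.2 A continuum of moment conditions

FS observe that a perfectly informative prior $f=f_\theta$ turns their estimator into GMM with a continuum of moments. Its feasible ridge version minimizes $Q_n(f_\theta)$.

Let $f_\theta\propto\exp(\theta'g)$, where $g\in C^1(S)^d$ has components that are linearly independent modulo constants. Suppose that $f_*=f_{\theta_*}$ and that the compact parameter set contains $p\theta_*$. By the Cauchy–Schwarz inequality, the only density that minimizes $\int f^2f_*^{-p}$ is $f_{p\theta_*}$. Corollary 3.1 then shows that the estimator converges in probability to $p\theta_*$ whenever $\tau n^{1+p}\to0$. With the empirical distribution function, it converges to twice the true parameter.

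This conclusion concerns the ridge inverse in (2.1). We make no claim about other regularization schemes, such as $(\hat\Sigma^2+\eta I)^{-1}\hat\Sigma$.

### 4.3 Choice of the ridge

Since $\gamma_1>3/2$ for all $p>1$ and $a>1$, the choice $\tau\asymp n^{-3/2}$ always lies in the efficient range. Under A-1 to A-4 it gives the efficient Bernstein–von Mises theorem with the empirical covariance, in both designs, for just-identified and overidentified models alike. Taking the smallest ridge that makes the inversion numerically stable carries no such guarantee.
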